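\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\begin{center}
{\bf How uncertain must a convex constraint be?\\
Dominance of hierarchical Bayes estimators with non-normal errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
We consider estimating a location vector $\theta\in\RR^p$ from $X=\theta+\epsilon$ under squared error loss. The errors are i.i.d., standardized, and have a cumulant generating function with bounded second derivative. A convex constraint $\theta\in C$ is made uncertain by taking $\theta$ uniform on $C+\alpha$, with $\alpha\sim N_p(0,\tau^2I)$. We show that once $\tau$ exceeds a finite threshold $\tau_p$, the Bayes estimator is at least as good as $X$ throughout $C$, for every convex $C$. Apart from two boundary cases, we find the exact order of this threshold: $\tau_p^2$ is bounded, of order $\log p$, or of order $p$, according to an explicit criterion on the cumulant generating function. All three cases occur, and uniform errors give $\log p$.}

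\section{Introduction}

Suppose that $X=\theta+\epsilon$ is observed in $\RR^p$, where $\epsilon_1,\ldots,\epsilon_p$ are independent with a known common law $\mu$ of mean $0$ and variance $1$. We wish to estimate $\theta$, with risk $\cR(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$, under a constraint $\theta\in C$. Throughout, a convex set is understood to be closed with non-empty interior. The benchmark $X$ has constant risk $p$, and a central question for restricted parameter spaces is whether a natural Bayes estimator improves on it (e.g., Marchand and Strawderman, 2004; van Eeden, 2006).

For $p=1$, the uniform prior on $C$ does so in a wide range of location models (Katz, 1961; Farrell, 1964; Marchand and Strawderman, 2005). For normal errors, Hartigan (2004) proved that it does so for every convex set in every dimension. Much less is available when the model is both multivariate and non-normal. Already for two ordered location parameters, Blumenthal and Cohen (1968) required conditions on the error density, and gave numerical evidence that some condition is needed.

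In the spirit of O'Hagan and Leonard (1976), Marchand and Nicoleris (2018) treated the position of the constraint as uncertain. The multivariate form of their prior is
\begin{equation}\label{prior}
\pi(\theta|\alpha)=\mathbb{I}_{C+\alpha}(\theta),\qquad \alpha\sim N_p(0,\tau^2I),\qquad \tau>0,
\end{equation}
and we denote its Bayes estimator by $\delta_{C,\tau}$. For a normal mean and $C=[0,\infty)$, they proved that $\delta_{C,\tau}$ dominates $X$ on $C$ for all $\tau$. They asked about doubly-bounded and multivariate constraints, and about models other than the normal.

We take up these questions for the priors (\ref{prior}). It turns out that, outside the normal model, the amount of uncertainty decides whether dominance holds. Define
\[
\tau_p=\sup\{\tau>0:\ \cR(\theta,\delta_{C,\tau})>p \hbox{ for some convex } C\subset\RR^p \hbox{ and some }\theta\in C\},
\]
with $\sup\emptyset=0$. Let $\Lambda(\beta)=\log Ee^{\beta\epsilon_1}$, let $v(\beta)=\Lambda'(\beta)/\beta$ with $v(0)=1$, and set
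\begin{equation}\label{AB}
A=\sup_{\beta\in\RR}v(\beta)^2,\qquad B=\inf_{\gamma\in\RR}v(\gamma)\,v(-\gamma),
\end{equation}
so that $0\le B\le1\le A$. Assuming that $\Lambda''$ is bounded, we prove that $\tau_p$ is finite and that
\[
\tau_p^2=O(1)\ \hbox{ if } A<2B,\qquad
\tau_p^2\asymp\log p\ \hbox{ if } 2B<A<2,\qquad
\tau_p^2\asymp p\ \hbox{ if } A>2 .
\]
A sufficiently uncertain constraint thus yields a version of Hartigan's theorem for all such errors, including skewed, multimodal and discrete ones. When $A<2B$, a single value of $\tau$ serves for every convex set in every dimension.

The upper bounds combine Hartigan's divergence inequality with the zero-bias transformation and Gaussian isoperimetry. The lower bounds come from explicit convex sets. Section 2 contains the main statement and examples. Dominance is established in Section 3, and its failure in Section 4. Section 5 records what remains open.

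\section{Bayes estimators, thresholds and examples}

Let $\phi_w$ denote the centred normal density with covariance $wI$, and let $\phi$ and $\Phi$ be the $N(0,1)$ density and c.d.f. For a prior density $\pi$, the Bayes estimator is
\begin{equation}\label{bayes}
x-b(x),\qquad b(x)=\frac{E[\epsilon\,\pi(x-\epsilon)]}{E[\pi(x-\epsilon)]},
\end{equation}
and (\ref{prior}) corresponds to $\pi=\mathbb{I}_C*\phi_{\tau^2}$. By translating $C$, we may evaluate the risk at $\theta=0\in C$, and we do so in all proofs. The difference in risks is then
\begin{equation}\label{D}
D=\cR(0,\delta_{C,\tau})-p=E\|b(X)\|^2-2E[X\cdot b(X)].
\end{equation}
Replacing $C$ by $C\times\RR$ leaves $D$ unchanged, so $\tau_p$ is non-decreasing in $p$. Except in Theorem \ref{linear}, we assume that
\begin{equation}\label{K}
\Lambda \hbox{ is finite on } \RR \quad\hbox{and}\quad K=\sup_\beta\Lambda''(\beta)<\infty .
\end{equation}
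This covers bounded errors, strongly log-concave errors and finite normal mixtures.

\begin{theorem}\label{main}
Under (\ref{K}), $\tau_p$ is finite for all $p$. Furthermore, as $p\to\infty$:
\begin{enumerate}
\item[(a)] if $A<2B$, then $\tau_p$ has a finite limit, which is positive unless $\mu$ is normal;
\item[(b)] if $2B<A<2$, then $\tau_p^2\asymp\log p$;
\item[(c)] if $A>2$, then $\tau_p^2\asymp p$.
\end{enumerate}
The implied constants depend only on $\mu$.
\end{theorem}

The upper bounds are given by Theorem \ref{upper}, and the lower bounds by Corollary \ref{loglower} and Theorem \ref{linear}.

\begin{corollary}
Suppose that (\ref{K}) holds and that $\mu$ has a density. If $\tau>\tau_p$, then $\delta_{C,\tau}$ is minimax on $C$ for every convex cone $C\subset\RR^p$.
\end{corollary}
\noindent{\bf Proof.} If $\theta_0$ is interior to $C$, the translates $C-n\theta_0$ increase to $\RR^p$. The best equivariant estimator $X$ therefore remains minimax on $C$ (Marchand and Strawderman, 2012, Theorem 1). \qed

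\begin{example}
(Bounded errors.) Here $\Lambda'$ is bounded, so $B=0$ and case (a) never occurs. Uniform errors and symmetric two-point errors have $A=1$, so that $\tau_p^2\asymp\log p$. If $\epsilon_1=\pm\sqrt{10}$ with probability $1/20$ each and $\epsilon_1=0$ otherwise, then
\[
v(3/\sqrt{10})=\frac{\sinh 3}{3\,(0.9+0.1\cosh3)}>1.7,
\]
so that $\tau_p^2\asymp p$.
\end{example}

\begin{example}
(Normal mixtures.) For the equal mixture of the laws $N(\pm\sqrt a,1-a)$, $0<a<1$, we have $v(\beta)=1-a+a\tanh(\sqrt a\beta)/(\sqrt a\beta)$, so $A=1$ and $B=(1-a)^2$. Hence $\tau_p^2$ is bounded for $a<1-1/\sqrt2$, and is of order $\log p$ for $a>1-1/\sqrt2$. For a finite scale mixture of centred normals with largest variance $\bar v$, we have $B=1$ and $A=\bar v^2$. Hence $\tau_p^2$ is bounded for $\bar v<\sqrt2$, and is of order $p$ for $\bar v>\sqrt2$.
\end{example}

\begin{remark}
Passing to standardized means of $n$ errors replaces $v(\beta)$ by $v(\beta/\sqrt n)$ and leaves $A$ and $B$ unchanged. So, despite the central limit theorem, averaging never moves a model from one case of Theorem \ref{main} to another.
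\end{remark}

\section{Dominance under a sufficiently uncertain constraint}

\begin{theorem}\label{upper}
Assume (\ref{K}). There exists $L_0$, depending only on $\mu$, such that $\cR(\theta,\delta_{C,\tau})<p$ for all $p\ge1$, all convex $C\neq\RR^p$ and all $\theta\in C$, in each of the following cases:
\begin{enumerate}
\item[(i)] $A<2B$ and $\tau^2\ge L_0$;
\item[(ii)] $A<2$ and $\tau^2\ge L_0\log(2p)$;
\item[(iii)] $\tau^2\ge L_0\,p$.
\end{enumerate}
\end{theorem}

We split the variance of $\alpha$ as $\tau^2=w+1/\eta$. The first part smooths the errors and the second smooths the constraint. A Gaussian splitting is used in a similar spirit, for spin systems, by Bauerschmidt and Bodineau (2019). In this section, $L$ denotes a positive constant that depends only on $\mu$ and may change from line to line.

We use Pr\'ekopa's (1973) theorem that marginals of log-concave functions are log-concave, and the following standard facts (Bakry, Gentil and Ledoux, 2014). Let $P$ have a density whose negative logarithm has Hessian at least $I/(2w)$. Let $Q$ be another law, with $\mathcal I=E_Q\|\nabla\log(dQ/dP)\|^2$. Then
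\begin{equation}\label{facts}
\begin{gathered}
\Var_P H\le 2w\,E_P\|\nabla H\|^2,\qquad E_Pe^{H-E_PH}\le e^{w\sup\|\nabla H\|^2},\\
\KL(Q,P)\le w\,\mathcal I,\qquad d_2(Q,P)\le 2w\sqrt{\mathcal I},
\end{gathered}
\end{equation}
where $d_2$ is the quadratic Wasserstein distance.

\subsection{The smoothed constraint and the smoothed errors}

Let $R=\phi/\Phi$ be the inverse Mills ratio, which is decreasing and $1$-Lipschitz. Part (a) of the first lemma is the inequality underlying Hartigan's (2004) theorem.

\begin{lemma}\label{constraint}
Let $V=-\log(\rho*\phi_{1/\eta})$, where $\rho$ is bounded, log-concave and not a.e.\ zero. Then $0\le\nabla^2V\le\eta I$. If $\rho=\mathbb{I}_C$ with $C$ convex and $0\in C\ne\RR^p$, then:
\begin{enumerate}
\item[(a)] $\|\nabla V(t)\|^2\le\Delta V(t)+\eta\,t\cdot\nabla V(t)$ for all $t$;
\item[(b)] $F=\Phi^{-1}(e^{-V})$ is $\sqrt\eta$-Lipschitz, $\|\nabla V\|^2\le\eta R(F)^2$, and $\Delta V\ge\frac\eta2\min\{1,R(F)\}$.
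\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} By scaling, take $\eta=1$. Let $Y$ have density proportional to $\rho(s)\phi_1(s-t)$. Then $EY=t-\nabla V$ and $\Cov Y=I-\nabla^2V$. Together with Pr\'ekopa's theorem, this gives the first claim.

Now let $\rho=\mathbb I_C$. Let $n(s)$ be the outer normal, and let $\nu$ be surface measure on $\partial C$ weighted by $e^{V(t)}\phi_1(s-t)$. For $a\in\RR^p$, the divergence theorem gives
\[
\int(s-a)\cdot n(s)\,d\nu(s)=p-E[(Y-a)\cdot(Y-t)]=\Delta V+(EY-a)\cdot\nabla V .
\]
For $a=0\in C$ the integrand is non-negative, which proves (a).

For (b), the Neyman--Pearson lemma gives $\|\nabla e^{-V}\|\le\phi(F)$. Hence $\|\nabla F\|\le1$ and $\|\nabla V\|\le R(F)$. Finally, suppose that $\Delta V\le1/2$, so that $\Cov Y\ge I/2$. For $s\in\partial C$, the variable $(s-Y)\cdot n(s)$ is non-negative with a log-concave density. Its mean is therefore at least its standard deviation (Barlow and Proschan, 1975), and so at least $1/\sqrt2$. Taking $a=EY$ above yields $\Delta V\ge\nu(\partial C)/\sqrt2$. The Gaussian isoperimetric inequality states that $\nu(\partial C)\ge R(F)$. \qed

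\begin{remark}
For normal errors, $b=\nabla V$ with $\eta=1/(1+\tau^2)$. As in Hartigan's argument, (a) and Stein's identity give $D\le(\eta-1)E\Delta V\le0$. Thus $\tau_p=0$ for all $p$.
\end{remark}

The next lemma is an instance of the variability ordering studied by Whitt (1985).

\begin{lemma}\label{reweight}
If $\nu(dz)\propto h(z)\mu(dz)$ with $h$ positive and log-concave, then the cumulant generating function of $\nu$ has second derivative at most $K$.
\end{lemma}
\noindent{\bf Proof.} Such laws are closed under exponential tilting, so it suffices to bound the variance of $\nu$. Choose $\gamma$ so that $\mu_\gamma(dz)\propto e^{\gamma z}\mu(dz)$ has the same mean as $\nu$. The set where $d\nu/d\mu_\gamma\ge1$ is an interval. If it is unbounded, equality of the means forces $\nu=\mu_\gamma$. If it is $[a_1,a_2]$, then $\int(z-a_1)(z-a_2)\,d(\nu-\mu_\gamma)\le0$. In either case the variance is at most $\Lambda''(\gamma)\le K$. \qed

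\medskip
In the next two lemmas all variables are scalar. Let $\epsilon^*$ have the zero-bias law of $\epsilon\sim\mu$, defined by $E[\epsilon H(\epsilon)]=EH'(\epsilon^*)$ (Goldstein and Reinert, 1997). With independent terms, primes denoting copies and $Z\sim N(0,1)$, let $f,f^*,g,g^*$ be the respective densities of
\[
\epsilon+\sqrt wZ,\qquad \epsilon^*+\sqrt wZ,\qquad \epsilon-\epsilon'+\sqrt wZ,\qquad \epsilon^*-\epsilon^{*\prime}+\sqrt wZ .
\]
Put $\psi=f^*/f$ and $\chi=g^*/g$. Both equal $1$ for normal errors.

\begin{lemma}\label{errors}
For $w\ge4K$ and $r=w/(8K)$, we have:
\begin{enumerate}
\item[(a)] $(-\log f)''\ge1/(2w)$ and $(-\log g)''\ge1/(2w)$;
\item[(b)] $\psi(z)^2\le e^{K/w}\min\{A,\,1+L|z|/w\}$ for all $z$;
\item[(c)] $\chi\ge B-L/w$;
\item[(d)] $\int\chi^{-r}g\le L$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} (a) We have $(-\log f)''(z)=1/w-\Var(\epsilon\,|\,\epsilon+\sqrt wZ=z)/w^2$, and Lemma \ref{reweight} applies. The same argument applies to $Y=\epsilon-\epsilon'$, whose cumulant generating function $\Gamma(\gamma)=\Lambda(\gamma)+\Lambda(-\gamma)$ satisfies $\Gamma''\le2K$.

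(b) By (\ref{K}), the centred exponential tilts of $\mu$ are uniformly sub-Gaussian, so $\Lambda'''$ and $\Lambda''''$ are bounded. Since $v(\gamma)=\int_0^1\Lambda''(a\gamma)\,da$, the functions $v,v',v''$ are bounded. Also $Ee^{\gamma\epsilon^*}=v(\gamma)e^{\Lambda(\gamma)}$. Given $z$, choose $\gamma$ with $z=\Lambda'(\gamma)+w\gamma$, so that $|\gamma|\le|z|/w$. As a function of $t$,
\[
\phi_w(z-t)\ \propto\ e^{\gamma t}\,e^{-(t-\Lambda'(\gamma))^2/(2w)} .
\]
Bound the last factor by $1$ in $f^*$, and use Jensen's inequality under $\mu_\gamma$ in $f$. This gives $\psi(z)\le v(\gamma)e^{K/(2w)}$, and (b) follows.

(c) Let $Y^*=\epsilon^*-\epsilon^{*\prime}$ and $u(\gamma)=v(\gamma)v(-\gamma)$, so that $Ee^{\gamma Y^*}=u(\gamma)e^{\Gamma(\gamma)}$. With $z=\Gamma'(\gamma)+w\gamma$, the same factorization gives
\[
\chi(z)\ge e^{-\Gamma(\gamma)}E\Big[e^{\gamma Y^*}\Big(1-\frac{(Y^*-\Gamma'(\gamma))^2}{2w}\Big)\Big]
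=u(\gamma)-\frac{u(\gamma)\Gamma''(\gamma)+u''(\gamma)}{2w}\ge B-\frac Lw .
\]

(d) Since $EY^*=0$, Jensen's inequality gives $g^*\ge e^{-L/w}\phi_w$. Also $g(z)\le\phi_w(z)e^{\Gamma(z/w)}\le\phi_w(z)e^{Kz^2/w^2}$. The claim follows because $(r+1)K/w^2\le3/(8w)$. \qed

\subsection{Analysis of a single coordinate}

Under $P$, let $X$ and $\zeta$ be independent vectors with i.i.d.\ coordinates of law $\mu$ and density $f$, respectively. Put $U=X-\zeta$, whose coordinates have density $g$. Given a convex function $V$, define $Q$ by
\begin{equation}\label{Q}
\frac{dQ}{dP}=\frac{e^{-V(U)}}{E_P[e^{-V(U)}\,|\,X]} .
\end{equation}
The law of $X$ is the same under $P$ and $Q$.

\begin{lemma}\label{one}
Let $p=1$, $w\ge4K$ and $\kappa=\sqrt{w\eta}\le1$. Let $V$ be smooth with $0\le V''\le\eta$, and let $b$ be given by (\ref{bayes}) for $\pi=e^{-V}*\phi_w$. Put
\[
S=\int V'^2g,\quad T=\int V''g,\quad T^*=\int V''\chi g,\quad s(x)=E_Q[V'(U)^2\,|\,X=x].
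\]
Then:
\begin{enumerate}
\item[(a)] $|Es(X)-S|\le L\kappa S$ and $|E_QV''(U)-T|\le L\kappa(S+T)$;
\item[(b)] $\eta\,E_Q[UV'(U)]\le L\kappa^2(S+T)$;
\item[(c)] $E[Xb(X)]\ge T^*-L\kappa(S+\sqrt{ST})$;
\item[(d)] $b(x)^2\le e^{K/w}s(x)\min\{A,\,1+Lw^{-1/2}+L\sqrt{s(x)}\}$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} Write $P_x$ and $Q_x$ for the laws of $\zeta$ given $X=x$, and also for the corresponding expectations. Derivatives of $V$ are evaluated at $x-\zeta$, and $\psi$ at $\zeta$. Define the following functions of $x$:
\[
h=Q_xV'',\qquad h_0=P_xV'',\qquad s_0=P_xV'^2,\qquad \ell=s_0+\sqrt{s_0h_0}.
\]
Then $Es_0(X)=S$ and $Eh_0(X)=T$. Since $f^*\le Lf$, the density of $\epsilon^*-\zeta$ (with independent terms) is at most $Lg$. Hence
\begin{equation}\label{star}
Es_0(\epsilon^*)\le LS,\qquad Eh_0(\epsilon^*)\le LT,\qquad E\ell(\epsilon^*)\le L(S+\sqrt{ST}).
\end{equation}

By Lemma \ref{errors}(a), either of $P_x,Q_x$ can serve as the reference law in (\ref{facts}). The two relative Fisher informations are $s$ and $s_0$. Thus
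\[
d_2(P_x,Q_x)\le2w\sqrt{\min(s,s_0)},\qquad \int(\sqrt{dP_x}-\sqrt{dQ_x})^2\le\KL(P_x,Q_x)\le ws_0 .
\]
Now $V'$ is $\eta$-Lipschitz, while $V''$ and $\psi V''$ lie in $[0,L\eta]$. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{compare}
|\sqrt s-\sqrt{s_0}|\le2\kappa^2\sqrt{s_0},\qquad
|\sqrt{Q_xH}-\sqrt{P_xH}|\le L\kappa\sqrt{s_0}\quad(H=V'',\ \psi V'').
\end{equation}
In particular $|Q_xH-P_xH|\le L\kappa\ell$. Averaging over $X$ proves (a).

For (b), let $\beta(x)=Q_xV'$, so that $Q_x[UV']=\Cov_{Q_x}(U,V')+(x-Q_x\zeta)\beta(x)$. Let $e^{-G}$ be the density of $U$ under $Q_x$. Both $V'(t)$ and $G'(t)-t/(2w)$ are non-decreasing, whence
\[
\Cov_{Q_x}(U,V')\le2w\Cov_{Q_x}(G'(U),V')=2wh .
\]
Next, $|Q_x\zeta|\le2w\sqrt s$ and $|\beta|\le\sqrt s$. Finally $\beta'=h-\Var_{Q_x}V'\le h$, so that $E[X\beta(X)]\le Eh(\epsilon^*)$. With (\ref{star}) and (\ref{compare}), these bounds give $E_Q[UV']\le Lw(S+T)$.

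The zero-bias identity, applied to the numerator in (\ref{bayes}), gives $b(x)=Q_x[\psi V']$. Hence
\[
b'(x)=Q_x[\psi V'']-\Cov_{Q_x}(\psi V',V').
\]
By (\ref{facts}), $\Var_{Q_x}V'\le2\kappa^2h$. The covariance is therefore at most $L\kappa\sqrt{sh}\le L\kappa\ell$ in absolute value, and $b'(x)\ge P_x[\psi V'']-L\kappa\ell(x)$. Averaging over $x=\epsilon^*$ and using (\ref{star}) proves (c).

Lastly, $b^2\le s\,Q_x\psi^2$ and $Q_x|\zeta|\le\sqrt{1+w}+2w\sqrt s$. Part (d) now follows from Lemma \ref{errors}(b). \qed

\subsection{Proof of Theorem \ref{upper}}

Let $0<\kappa\le\kappa_0$, where $\kappa_0\le1/8$ is sufficiently small, depending only on $\mu$. Set
\[
w=\frac{\kappa^2\tau^2}{1+\kappa^2},\qquad \eta=\frac{1+\kappa^2}{\tau^2},
\]
so that $w+1/\eta=\tau^2$ and $w\eta=\kappa^2$. In each case we choose $\kappa$ first and $L_0$ afterwards, so we may assume $w\ge4K$. The constants $L$ do not depend on $\kappa$ or $L_0$. Take $V=-\log(\mathbb I_C*\phi_{1/\eta})$ in (\ref{Q}). The prior is then $e^{-V}*\phi_w$.

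\medskip\noindent{\bf Step 1: reduction to coordinates.}
Let $\sigma(x)^2=E_Q[\|\nabla V(U)\|^2|X=x]$. Lemma \ref{constraint}(a) at the origin gives $\|\nabla V(0)\|^2\le p\eta$, so $\|\nabla V(t)\|\le\sqrt{p\eta}+\eta\|t\|$. By (\ref{facts}), $E_Q[\|\zeta\|^2|X=x]^{1/2}\le\sqrt{p(1+w)}+2w\sigma(x)$. Combining these and absorbing the term $2\kappa^2\sigma(x)$, we obtain
\begin{equation}\label{sigma}
\sigma(x)\le L(\sqrt{p\eta}+\eta\|x\|).
\end{equation}
This also ensures that the expectations below are finite.

For fixed $x_{-i}=(x_j)_{j\ne i}$, define
\[
e^{-V_i(t_i)}=\int e^{-V(t)}\prod_{j\ne i}f(x_j-t_j)\,dt_{-i}.
\]
By Pr\'ekopa's theorem, this is a bounded log-concave function convolved with $\phi_{1/\eta}$, so $0\le V_i''\le\eta$. Lemma \ref{one} applies to $V_i$, and its function $b$ is the $i$th coordinate of ours.

Let $\cS,\cT,\cT^*$ be the resulting quantities $S,T,T^*$, averaged over $X_{-i}$ and summed over $i$. Let $s_+(x)$ be the sum of the resulting functions $s$. Parts (a), (c) and (d) of the lemma, with (\ref{D}), give
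\begin{equation}\label{basic}
\begin{gathered}
D\le E\|b\|^2-2\cT^*+L\kappa(\cS+\sqrt{\cS\cT}),\\
E\|b\|^2\le Ae^{K/w}Es_+,\qquad |Es_+-\cS|\le L\kappa\cS .
\end{gathered}
\end{equation}

\medskip\noindent{\bf Step 2: use of the constraint, and case (i).}
Differentiating the definition of $V_i$ gives
\[
V_i'(U_i)=E_Q[\partial_iV|X,U_i],\qquad
V_i''(U_i)=E_Q[\partial_{ii}V|X,U_i]-\Var_Q(\partial_iV|X,U_i).
\]
In particular $s_+\le\sigma^2$. Taking $Q$-expectations in Lemma \ref{constraint}(a), we get
\[
\sum_iE_Q\big[V_i'(U_i)^2-V_i''(U_i)-\eta U_iV_i'(U_i)\big]\le0 .
\]
By Lemma \ref{one}(a,b), this implies $\cS\le\cT+L\kappa(\cS+\cT)$. For small $\kappa_0$, therefore,
\begin{equation}\label{ST}
\cS\le(1+L\kappa)\cT .
\end{equation}
By (\ref{facts}) and $(\nabla^2V)^2\le\eta\nabla^2V$, the conditional variance above is at most $2\kappa^2E_Q[\partial_{ii}V|X,U_i]$. With Lemma \ref{one}(a) and (\ref{ST}), it follows for small $\kappa_0$ that
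\begin{equation}\label{global}
E_Q\Delta V\le2\cT,\qquad \cS/2\le E_Q\|\nabla V\|^2\le2\cT .
\end{equation}
In particular $\cT>0$, by Lemma \ref{constraint}(b). Now Lemma \ref{errors}(c), (\ref{basic}) and (\ref{ST}) give
\[
D\le\{A-2B+L(\kappa+1/w)\}\,\cT .
\]
Taking $\kappa$ small and then $L_0$ large proves case (i).

\medskip\noindent{\bf Step 3: a sharper bound for small $\cT$.}
Put $y=\cT/\eta$. We claim that
\begin{equation}\label{small}
\cS\le L\sqrt y\;\cT .
\end{equation}
In view of (\ref{ST}), it suffices to prove this for $y$ below an absolute constant. Write $F=F(U)$, as in Lemma \ref{constraint}(b), and let $a=E_PF$. That lemma, (\ref{global}) and (\ref{facts}) give
\[
E_Q\min\{1,R(F)\}\le4y,\qquad \KL(Q,P)\le wE_Q\|\nabla V\|^2\le2y .
\]
By Pinsker's inequality, $P(F\le2)\le4y/R(2)+\sqrt y$, which is less than $1/2$ for small $y$. By Lemma \ref{errors}(a), the inequalities (\ref{facts}) apply to the law of $U$ under $P$. Thus $\Var_PF\le2\kappa^2$ and $P(|F-a|\le1)>1/2$. It follows that $a>1$. Since $dQ/dP\ge\Phi(F)$, we obtain
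\begin{equation}\label{ylow}
4y\ge E_P[\Phi(F)\min\{1,R(F)\}]\ge\tfrac12\phi(a+1).
\end{equation}

On the other hand, $R(z)^2\le e^{a^2-2az}$ for all $z$. Indeed $R(z)\le e^{-z^2/2}$ for $z\ge0$, and $R(z)\le1+|z|$ for $z<0$. Given $X$, the density $dQ/dP$ is increasing in $F$, while $R$ is decreasing. Hence, using (\ref{facts}) again,
\[
\cS\le2\eta E_QR(F)^2\le2\eta E_PR(F)^2\le2\eta\,e^{-(1-4\kappa^2)a^2}\le2\eta\,e^{-15a^2/16}.
\]
By (\ref{ylow}), the right-hand side is at most $L\eta y^{3/2}$. This proves (\ref{small}).

\medskip\noindent{\bf Step 4: cases (ii) and (iii).}
H\"older's inequality, $V_i''\le\eta$ and Lemma \ref{errors}(d) give $\cT^{r+1}\le(\cT^*)^r\,Lp\eta$, that is,
\begin{equation}\label{gain}
\cT^*\ge\Big(\frac y{Lp}\Big)^{1/r}\cT,\qquad r=\frac w{8K}.
\end{equation}
In both cases $\tau^2\ge L_0\log(2p)$. So, for large $L_0$, we have $r\ge8$ and $(Lp)^{1/r}\le2$. For $y\le1$, the bounds (\ref{basic}), (\ref{small}) and (\ref{gain}) then yield
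\[
D\le(Ly^{1/4}-y^{1/8})\,\cT .
\]
Hence $D<0$ when $y\le y_0$, for some $y_0>0$ depending only on $\mu$.

Suppose now that $y>y_0$. Then (\ref{gain}) gives $\cT^*\ge\{1-L\log(2p)/w\}\cT$, and so
\[
D\le\{A-2+L\kappa+L\log(2p)/w\}\,\cT .
\]
This proves case (ii).

In case (iii) we may assume $p\eta\le1$. By (\ref{sigma}), $E[\|X\|^2\sigma^2]\le Lp^2\eta$. Using (\ref{sigma}) again, together with $s_+\le\sigma\sqrt{s_+}$, $Es_+\le L\cT$ and $\eta\le\cT/y_0$, we get
\[
E[s_+\sigma]\le L\sqrt{p\eta}\,Es_++L\eta\,\big(E[\|X\|^2\sigma^2]\;Es_+\big)^{1/2}\le L\sqrt{p\eta}\;\cT .
\]
The second bound in Lemma \ref{one}(d) now gives $E\|b\|^2\le\{1+L(\kappa+w^{-1/2}+\sqrt{p\eta})\}\cT$. Consequently,
\[
D\le\{-1+L(\kappa+w^{-1/2}+\sqrt{p\eta}+\log(2p)/w)\}\,\cT,
\]
which is negative for $\kappa$ small and $L_0$ large. \qed

\section{Failure of dominance under too little uncertainty}

Both constructions approximate a product prior with two kinds of coordinates. On the first kind, the prior is an exponential tilt, which adds a squared bias $\beta^2v(\beta)^2$ to the risk. The second kind allows the convex set to contain the origin, at the price of a small reduction in risk.

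\subsection{The logarithmic lower bound}

The approximation of a conditioned law by a tilted product law in the next proof follows the idea of Csisz\'ar's (1984) conditional limit theorem.

\begin{theorem}\label{logthm}
Assume (\ref{K}), and let $\beta,\gamma\neq0$ and $\tau>0$ satisfy
\begin{equation}\label{criterion}
\frac{v(\beta)^2}{\tau^2+v(\beta)}>\frac{2v(\gamma)v(-\gamma)}{\tau^2+v(\gamma)+v(-\gamma)} .
\end{equation}
Then $\cR(0,\delta_{C,\tau})>p$ for some $p$ and some convex $C\subset\RR^p$ containing $0$. If $v(\beta)^2>2v(\gamma)v(-\gamma)$, then for all large $\tau$ one can take $p\le e^{L\tau^2}$, where $L$ depends only on $\mu,\beta,\gamma$.
\end{theorem}
\noindent{\bf Proof.} Choose $\rho>1$ such that the ratio of the two sides of (\ref{criterion}) is at least $\rho^3$. For the last assertion, $\rho$ can be kept fixed for all large $\tau$. Here $L$ may depend on $\mu,\beta,\gamma,\rho$, but not on $\tau$.

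\medskip\noindent{\bf Step 1: two univariate priors.}
Start with independent scalars $X,\epsilon\sim\mu$ and $\alpha\sim N(0,\tau^2)$, and put $\xi=\epsilon+\alpha$ and $s=X-\xi$. For a convex function $W$, reweight the conditional law of $(\epsilon,\alpha)$ given $X$ by $e^{-W(s)}$, keeping the law of $X$. Denote the resulting expectation by $E^W$. The Bayes estimator for the prior $e^{-W}*\phi_{\tau^2}$ is $X-E^W[\epsilon|X]$. For $W=W_1,W_2$ below, write its risk at $0$ as $1+e_1$ and $1+e_2$.

For $W_1(s)=\beta s$, we have
\[
e_1=\beta^2v(\beta)^2,\qquad j_1:=-E^{W_1}W_1(s)=\beta^2(\tau^2+v(\beta)).
\]
Next let $W_2=\lambda H$, with $H(s)=\cosh(\gamma s)-1$ and $0<\lambda\le1$. Put $M=Ee^{\gamma s}\ge1$. Under the unweighted law,
\[
\begin{aligned}
J&:=E[sH'(s)]=\gamma^2M\{\tau^2+v(\gamma)+v(-\gamma)\},\\
G&:=-E[X\epsilon H(s)]=\gamma^2Mv(\gamma)v(-\gamma).
\end{aligned}
\]
Thus $e_1/j_1\ge2\rho^3G/J$.

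We need moment bounds that are uniform in $\lambda$. The weight $e^{-\lambda H}$ makes $|s|$ stochastically smaller, so $E^{W_2}e^{u|s|}\le2e^{(K+\tau^2/2)u^2}$ for $u>0$. Also $E^{W_2}[\epsilon|X,s]=m(X-s)$, where $m(\xi)=E[\epsilon|\xi]$. This function satisfies $|m(0)|\le1$ and, by Lemma \ref{reweight}, $0\le m'\le K/\tau^2$. The first two $\lambda$-derivatives of $E^{W_2}[Xm(\xi)]$ and $E^{W_2}[sH'(s)]$ are averages of conditional cumulants of order two and three, which these bounds control. By Taylor's theorem there is $\Omega=\Omega(\tau)\ge1$, with $\Omega\le e^{L\tau^2}$ for $\tau\ge1$, such that
\[
e_2\ge-2\lambda G-\Omega\lambda^2,\qquad
j_2:=E^{W_2}\big[sW_2'(s)-(sW_2'(s))^2\big]\ge\lambda J-\Omega\lambda^2 .
\]
We may also suppose that $\Omega$ bounds the variance of $W_l(s)$ under $E^{W_l}$, $l=1,2$, and the fourth moments of the two Bayes estimators.

Take $\lambda=\rho j_1/(kJ)$ with $k$ an integer. Since $G,J\ge1/L$ and $j_1/J\le L$, there is $k\le L\Omega$ for which $\lambda\le1$, $j_2\ge\lambda J/\rho$ and $e_2\ge-2\rho\lambda G$. Then
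\begin{equation}\label{balance}
kj_2\ge j_1,\qquad e_1+ke_2\ge(1-1/\rho)\,e_1>0 .
\end{equation}

\medskip\noindent{\bf Step 2: the convex set.}
Let $p=(k+1)n$ and
\[
\Psi(s)=\sum_{i\le n}W_1(s_i)+\sum_{i>n}W_2(s_i),\qquad s\in\RR^p .
\]
Let $\tilde P$ be the product of the corresponding reweighted laws, with expectation $\tilde E$, and let $\tilde P_x$ be its conditional law given $X=x$. Let $\tilde\delta$ be the product Bayes estimator. By (\ref{balance}),
\begin{equation}\label{excess}
\cR(0,\tilde\delta)/p\ge1+1/(L\Omega).
\end{equation}
Put $\omega=p^{2/3}$ and $c=\tilde E\Psi+\omega$. Let $C$ be the closed convex hull of $\{0\}\cup\{\Psi\le c\}$, and define $Y(s)=\Psi(s)-s\cdot\nabla\Psi(s)-c$.

If $\Psi(s/u)\le c$ with $0<u\le1$, convexity gives $c\ge\Psi(s)+(1/u-1)\,s\cdot\nabla\Psi(s)$. Equivalently, $\Psi(s)-c\le(1-u)Y(s)$. By continuity,
\begin{equation}\label{hull}
\Psi-c\le\max(Y,0)\quad\hbox{on } C .
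\end{equation}
Now $Y=-c-\sum_{i>n}z_i$, where $z_i=s_iW_2'(s_i)-W_2(s_i)$ lies in $[0,s_iW_2'(s_i)]$. Independence, the bound $e^{-2z}\le1-2z+2z^2$ for $z\ge0$, and (\ref{balance}) give
\[
\tilde Ee^{2Y}\le\exp\{-2(\omega-nj_1+knj_2)\}\le e^{-2\omega}.
\]

\medskip\noindent{\bf Step 3: comparison of the posteriors.}
Let $\mathcal G$ be the set of $x$ for which
\[
\tilde P_x(|\Psi-\tilde E\Psi|\le\omega)\ge1/2\qquad\hbox{and}\qquad\int e^{2Y}d\tilde P_x\le1 .
\]
By the inequalities of Chebyshev and Markov, $X\notin\mathcal G$ has probability at most $2p\Omega/\omega^2+e^{-2\omega}\le3\Omega p^{-1/3}$.

Under the prior (\ref{prior}), the posterior law $\Pi_x$ of $(\epsilon,\alpha)$ has density proportional to $\mathbb I_C(s)e^{\Psi(s)-c}$ with respect to $\tilde P_x$. For $x\in\mathcal G$, the normalizing constant is at least $e^{-2\omega}/2$. By (\ref{hull}) and Jensen's inequality,
\[
\KL(\Pi_x,\tilde P_x)\le\log\int\Big(\frac{d\Pi_x}{d\tilde P_x}\Big)^2d\tilde P_x\le\log(8e^{4\omega})\le7\omega .
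\]
Under $\tilde P_x$, the $\epsilon_i$ are independent with laws of the form in Lemma \ref{reweight}. The variational inequality for relative entropy thus gives $u\cdot(\tilde\delta(x)-\delta_{C,\tau}(x))\le7\omega+K\|u\|^2/2$ for all $u\in\RR^p$. Hence $\|\tilde\delta-\delta_{C,\tau}\|^2\le14K\omega$ on $\mathcal G$.

Since $E\|\tilde\delta\|^4\le p^2\Omega$, the triangle and Cauchy--Schwarz inequalities yield
\[
\sqrt{\cR(0,\delta_{C,\tau})}\ \ge\ \sqrt{\cR(0,\tilde\delta)}-\sqrt{14K\omega}-(3\Omega^2p^{5/3})^{1/4}.
\]
The subtracted terms total at most $L\sqrt{p\Omega}\,p^{-1/12}$. By (\ref{excess}), the right-hand side exceeds $\sqrt p$ once $p\ge L\Omega^{18}$. Both assertions follow. \qed

\begin{corollary}\label{loglower}
Assume (\ref{K}). If $A>2B$, then $\liminf\tau_p^2/\log p>0$. If $\mu$ is not normal, then $\tau_p>0$ for all large $p$.
\end{corollary}
\noindent{\bf Proof.} If $A>2B$, there are $\beta,\gamma\neq0$ with $v(\beta)^2>2v(\gamma)v(-\gamma)$. Apply Theorem \ref{logthm} with $\tau^2=(\log p)/L$, and use the monotonicity of $\tau_p$. If $\mu$ is not normal, then $v$ is not constant. So, for some $\beta,\gamma\ne0$, the value $v(\beta)$ exceeds the harmonic mean of $v(\gamma)$ and $v(-\gamma)$. Then (\ref{criterion}) holds for all small $\tau>0$. \qed

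\subsection{The linear lower bound}

Condition (\ref{K}) is not needed here. We set $A=\infty$ if $\Lambda$ is not finite everywhere.

\begin{theorem}\label{linear}
If $E\epsilon_1^4<\infty$ and $2<A\le\infty$, then $\liminf\tau_p^2/p>0$.
\end{theorem}
\noindent{\bf Proof.} If $\Lambda$ is finite everywhere, choose $\beta$ with $\Lambda'(\beta)^2>2\beta^2$. Otherwise choose $\beta$ with $\Lambda(\beta)=\infty$. After a reflection, $\beta>0$. Let $p=N+1$ and $\tau^2=N/\beta^2$, and consider the truncated cones
\[
C_h=\{(s,z)\in\RR\times\RR^N:\ -N^2\le s\le0,\ \|z\|\le h|s|\}.
\]
As $h\to0$, the priors $h^{-N}\mathbb I_{C_h}*\phi_{\tau^2}$ converge boundedly to a multiple of the product prior
\[
e^{-V(t_0)}\prod_{j=1}^N\phi_{\tau^2}(t_j),\qquad e^{-V}=\big(|s|^N\mathbb I_{[-N^2,0]}(s)\big)*\phi_{\tau^2}.
\]
The Bayes estimators converge pointwise. By Fatou's lemma, it suffices to show that the product prior gives risk greater than $p$ at $0$ for all large $N$.

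Consider the first coordinate. We have $0\le V''\le\tau^{-2}$. Also, $\tau V'(0)$ is the mean of a chi variable with $N+1$ degrees of freedom, conditioned to be at most $\beta N^{3/2}$. Thus $V'(x)\to\beta$ for each $x$ as $N\to\infty$. The posterior weight of $\epsilon$ is proportional to $\exp\{V'(x)\epsilon-q\}$, where $0\le q\le\epsilon^2/(2\tau^2)$.

If $\Lambda$ is finite, dominated convergence gives $b(x)\to\Lambda'(\beta)$. If $\Lambda(\beta)=\infty$, the integral of the weight diverges by Fatou's lemma, while its integral against $1+|\epsilon|$ over any half-line $(-\infty,a]$ stays bounded. In that case $b(x)\to\infty$. The lower limit of the risk of this coordinate is therefore at least $1+\Lambda'(\beta)^2$ in the first case, and is infinite in the second.

For each of the other coordinates, $b(x)=E[\epsilon\{k(x-\epsilon)-k(x)\}]/Ek(x-\epsilon)$, with $k(t)=e^{-t^2/(2\tau^2)}$. If $|x|\le\tau$ and $\tau\ge1$, the denominator is at least $e^{-1}$ by Jensen's inequality. Hence $\tau^2|b(x)|\le e\,(|x|+E|\epsilon|^3)$. Moreover, $\tau^2b(x)\to x-E\epsilon^3/2$ for each $x$. Since $E\epsilon^4<\infty$, the risk of such a coordinate is at least
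\[
E[X^2-2Xb(X);\,|X|\le\tau]=1-\frac{2+o(1)}{\tau^2}.
\]
Together, these $N$ coordinates reduce the risk by at most $2\beta^2+o(1)$. The total risk thus exceeds $p$ for all large $N$, and $\tau_p^2\ge(p-1)/\beta^2$. \qed

\section{Concluding Remarks}

For i.i.d.\ errors satisfying (\ref{K}), normal uncertainty about the position of a convex constraint makes the hierarchical Bayes estimator dominate $X$, whatever the shape of the constraint, provided that the uncertainty is large enough. The two numbers $A$ and $B$ determine how large, except in the boundary cases $A=2B$ and $A=2$. In those cases the applicable bounds of Sections 3 and 4 remain valid, but we have not determined the order of $\tau_p$.

For Laplace, logistic and exponential errors, Theorem \ref{linear} shows that $\tau_p^2$ is at least of order $p$. We have no matching upper bound, since (\ref{K}) fails. Finally, $\tau_p$ describes the worst convex set. It would be useful to know how much less uncertainty suffices for familiar constraints such as the simple order and the tree order.

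\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). {\it Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Barlow, R.E. and Proschan, F. (1975). {\it Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. {\it J. Funct. Anal.}, 276, 2582--2588.
\item Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. {\it Ann. Math. Statist.}, 39, 517--530.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.}, 12, 768--793.
\item Farrell, R.H. (1964). Estimators of a location parameter in the absolutely continuous case. {\it Ann. Math. Statist.}, 35, 949--998.
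\item Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\it Ann. Appl. Probab.}, 7, 935--952.
\item Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. {\it Statist. Probab. Lett.}, 67, 285--288.
\item Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. {\it Ann. Math. Statist.}, 32, 136--142.
\item Marchand, \'E. and Nicoleris, T. (2018). Inference for a constrained parameter in presence of an uncertain constraint. arXiv:1806.02594.
\item Marchand, \'E. and Strawderman, W.E. (2004). Estimation in restricted parameter spaces: a review. {\it IMS Lecture Notes Monogr. Ser.}, 45, 21--44.
\item Marchand, \'E. and Strawderman, W.E. (2005). Improving on the minimum risk equivariant estimator for a location parameter which is constrained to an interval or a half-interval. {\it Ann. Inst. Statist. Math.}, 57, 129--143.
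\item Marchand, \'E. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. {\it Bernoulli}, 18, 635--643.
\item O'Hagan, A. and Leonard, T. (1976). Bayes estimation subject to uncertainty about parameter constraints. {\it Biometrika}, 63, 201--203.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}, 34, 335--343.
\item van Eeden, C. (2006). {\it Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188, Springer.
\item Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. {\it J. Appl. Probab.}, 22, 619--633.
\end{list}}

\end{document}
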